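# A matrix Bernstein inequality on low-degree random subspaces, with sharp sample sizes for Krylov trust-region steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-sampled trust-region algorithms need the sampled Hessian to be accurate along a step that is computed from the same sample. We prove that the matrix Bernstein inequality survives this dependence. On a subspace spanned by $m$ polynomials of degree $r$ in the independent samples, the logarithm of the dimension can be replaced by $r+\log m$, at the cost of an absolute constant only.

Consequently, for component Hessians of norm at most $K$ and variance at most $\sigma^2$, a sample of size $O\big((r+\log\frac1\delta)(\sigma^2/\delta_H^2+K/\delta_H)\big)$ has accuracy $\delta_H$ on its own Krylov subspace of depth $r$, with probability $1-\delta$, in every dimension. For $r\ge3$, small $\delta_H/K$ and $e^{-r}\le\delta\le1/2$, truncated conjugate gradient steps on a high-dimensional sphere need this order. The example disproves the fixed Hessian sample size stated by Kasai and Mishra when the direction is the computed step.

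## 1 Introduction

Let $\mathcal M$ be a Riemannian manifold of dimension $d$. The problem of interest is

$$\min_{x\in\mathcal M}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is twice continuously differentiable and $n$ is large.

The *Riemannian trust-region* algorithm (RTR) [1] minimizes a quadratic model of $f$ on a ball of the tangent space, usually by *truncated conjugate gradients* (tCG) [3]. The *sub-sampled* variant of Kasai and Mishra [2] replaces the Riemannian Hessian $H$ by an average $\hat H$ of $b$ randomly chosen component Hessians. Its analysis asks for accuracy only along the step $\eta$:

$$\|(\hat H-H)\eta\|\le\delta_H\|\eta\|.\tag{2}$$

If the component Hessians have norm at most $K$, then [2, Thm. 4.1] states that a sample of order $K^2\log(1/\delta)/\delta_H^2$ gives (2) with probability $1-\delta$. The proof treats $\eta$ as independent of the sample. The algorithm, however, computes $\eta$ from $\hat H$.

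Other analyses avoid this dependence by controlling all directions at once. Kohler and Lucchi [4] and Xu, Roosta and Mahoney [5] bound $\|\hat H-H\|$ using $O(K^2\log(d/\delta)/\delta_H^2)$ samples. Deng and Mu [6] rework the Riemannian sampling theorem using the matrix Bernstein inequality [7]. The dimension factor can be reduced when the variance has small effective rank [8], or when the summands are sufficiently noncommutative [9]. Neither property follows from the assumptions of [2].

We determine the cost of the dependence when the step lies in a Krylov subspace. The results are for independent uniform sampling and exact arithmetic.

- **A concentration inequality.** Matrix Bernstein holds, up to an absolute constant, on subspaces spanned by low-degree functions of the sample (Theorem 3.1). The vector within the subspace may be chosen arbitrarily after seeing the sample.
- **Sample sizes.** For Krylov depth $r$, the factor $\log(d/\delta)$ becomes $\min\{r,\log(ed)\}+\log(1/\delta)$ (Theorem 4.1). This is sharp in the parameter ranges of Corollary 5.3.
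- **A counterexample.** For every $b\ge6$, there is a problem on a sphere where the tCG step has Hessian error a fixed fraction of $K$, with probability at least $0.99$ (Theorem 5.1).
- **The growth rate.** Fix the residual tolerance, the confidence and a small $\delta_H/K$. Without an iteration cap, the dimension-free sample size for tCG grows as $(K\Delta/\|G\|)^{2/3}$, where $\Delta$ is the radius and $G$ is the model gradient (Corollary 5.3).

The main difficulty is to lose no logarithm. After symmetrization, one could apply a standard inequality on the span of all products of $r$ sampled Hessians with $G$. That space can have dimension of order $b^r$, which costs $r\log b$. Moment bounds for fixed polynomials do not suffice either, because a solver can normalize a vector that is much shorter than its mean square suggests. We use a rank argument, which is insensitive to normalization, and then an inequality that bounds the optimal constant in terms of itself.

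Several ingredients have precedents. Symmetrization followed by a self-bounding variance estimate goes back to Rudelson [11]. Combining a trace–rank inequality with a count of polynomials is a classical device; see [12]. The use of dimension counts to control normalized polynomials was prompted by recent work on the Gotsman–Linial conjecture [14]. Decision-list compression [13] suggested that the factor $\log b$ should be removable. Lemmas B.2 and B.3 rest on standard spectral facts about Hamming balls and slices [15, 16], and a related Fock-space approach to matrix concentration appears in [10]. The tCG example adapts Nesterov's chain quadratic [17].

Section 2 fixes the setting, and Section 3 states the inequality. Section 4 derives the sample sizes, and Section 5 gives the matching examples. The constructions and the longer proofs are in the supplementary material.

## 2 Preliminaries and assumptions

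All vector spaces are real, finite-dimensional inner-product spaces, and logarithms are natural. For an operator $A$ and a subspace $E$, write
$$\|A\|_E=\sup\{\|Av\|:v\in E,\ \|v\|\le1\}.$$

### 2.1 Sub-sampled RTR and truncated conjugate gradients

Fix an iterate $x$, and put $H_i=\mathrm{Hess}f_i(x)$ and $H=\frac1n\sum_iH_i$. Given sampled indices $I_1,\dots,I_b$ and a model gradient $G\neq0$, the sub-problem is

$$\min_{\|\eta\|\le\Delta}\ \langle G,\eta\rangle+\tfrac12\langle\eta,\hat H\eta\rangle,\qquad \hat H=\frac1b\sum_{j=1}^bH_{I_j}.$$

Under the second-order retraction assumed in [2], $H$ is also the Hessian of the pullback. Thus (2) is exactly condition (4) of that paper.

**Algorithm 1** (tCG with residual tolerance $\theta\in(0,1)$). Set $\eta_0=0$ and $g_0=p_0=-G$. For $j=0,1,\dots$:

1. Compute $\hat Hp_j$. If $\langle p_j,\hat Hp_j\rangle>0$, set $\alpha_j=\|g_j\|^2/\langle p_j,\hat Hp_j\rangle$.
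2. If $\langle p_j,\hat Hp_j\rangle\le0$ or $\|\eta_j+\alpha_jp_j\|\ge\Delta$, return the point $\eta_j+\tau p_j$ with $\tau>0$ and norm $\Delta$.
3. Set $\eta_{j+1}=\eta_j+\alpha_jp_j$ and $g_{j+1}=g_j-\alpha_j\hat Hp_j$. If $\|g_{j+1}\|\le\theta\|G\|$, return $\eta_{j+1}$.
4. Set $p_{j+1}=g_{j+1}+(\|g_{j+1}\|^2/\|g_j\|^2)p_j$.

With *cap* $r$, the algorithm returns $\eta_r$ if it has not already stopped. A step obtained from at most $r$ products lies in

$$\mathcal K_r=\mathrm{span}\{G,\hat HG,\dots,\hat H^{r-1}G\}.$$

Hence $\|\hat H-H\|_{\mathcal K_r}\le\delta_H$ implies (2) for capped tCG, and for any other solver whose step lies in $\mathcal K_r$.

### 2.2 Essential assumptions

**Assumption 1** (Norm and variance bounds). *For some $0<\sigma\le K$, we have $\|H_i\|\le K$ for all $i$ and $\big\|\frac1n\sum_i(H_i-H)^2\big\|\le\sigma^2$.*

The choice $\sigma=K$ is always valid, so this adds nothing to the hypotheses of [2].

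**Assumption 2** (Sampling). *The indices $I_j$ are independent, uniform on $\{1,\dots,n\}$, and independent of $G$.*

We condition on $G$ throughout.

**Definition 2.1** (Subspace of order $q$). *Let $\xi=(\xi_1,\xi_2,\dots)$ be a finite family of independent random variables, each with finitely many values. A map $P(\xi)\in V$ has **degree at most $r$** if it is a sum of maps that each depend on at most $r$ of the variables. For an integer $q\ge1$, a random subspace $E(\xi)\subset V$ has **order $q$** if it is spanned by the values of at most $e^q$ fixed maps of degree at most $q$.*

No linear independence or conditioning is required of the spanning vectors.

## 3 Matrix concentration on sample-dependent subspaces

**Theorem 3.1** (Bernstein inequality on a subspace of order $q$). *Let $X_i=X_i(\xi_i)$ be symmetric operators on $V$ with*
$$\mathbb EX_i=0,\qquad\|X_i\|\le L,\qquad\Big\|\sum_i\mathbb EX_i^2\Big\|\le\nu^2.$$
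*Then every subspace $E(\xi)$ of order $q$ satisfies*
$$\Pr\Big(\Big\|\sum_iX_i\Big\|_{E(\xi)}>C\,(\nu\sqrt q+Lq)\Big)\le e^{-q},\tag{3}$$
*where $C=4\cdot10^4$.*

For $m$ maps of degree $r$ and failure probability $\delta$, take $q=\lceil\max\{r,\log m,\log(1/\delta)\}\rceil$. A fixed basis of $V$ has degree zero, so (3) contains the usual matrix Bernstein inequality up to the constant. We have not optimized $C$. The proof is in Section B.1.

## 4 Sub-sampled Hessians for finite-sum problems

For $r\ge1$ and $0<\delta<1$, define
$$\ell=\min\{r,\log(ed)\}+\log(1/\delta).$$

**Theorem 4.1** (Sampling bound for Krylov steps). *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$\|\hat H-H\|_{\mathcal K_r}\le C\Big(\sigma\sqrt{\frac\ell b}+\frac{2K\ell}b\Big).$$
*In particular, (2) holds simultaneously for all $\eta\in\mathcal K_r$ with that probability if*
$$b\ge\ell\,\max\{4C^2\sigma^2/\delta_H^2,\ 4CK/\delta_H\}.\tag{4}$$

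*Proof.* Take $X_j=(H_{I_j}-H)/b$, $L=2K/b$ and $\nu=\sigma/\sqrt b$. The vector $\hat H^jG$ has degree at most $j$ in the indices. So $\mathcal K_r$ has order $\max\{r,\lceil\log(1/\delta)\rceil\}$, while the whole tangent space has order $\lceil\log(d/\delta)\rceil$. The smaller of these two integers is at most $\ell$. Apply Theorem 3.1 to the corresponding subspace. ∎

The freedom to choose the subspace also gives a relative bound for convex models.

**Corollary 4.2** (Relative accuracy). *Suppose that Assumption 2 holds, $H\succ0$, and $0\preceq H_i\preceq\chi H$ for all $i$. With probability at least $1-\delta$, every $\eta\in\mathcal K_r$ satisfies*
$$|\langle\eta,(\hat H-H)\eta\rangle|\le C\big(\sqrt{\chi\ell/b}+\chi\ell/b\big)\langle\eta,H\eta\rangle.$$

*Proof.* Repeat the preceding proof on $H^{1/2}\mathcal K_r$, with $X_j=(H^{-1/2}H_{I_j}H^{-1/2}-\mathrm{Id})/b$ and $L=\nu^2=\chi/b$. ∎

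Without a cap, the trust region itself limits the depth.

**Proposition 4.3** (Depth of uncapped tCG). *If $\|\hat H\|\le K$, Algorithm 1 uses at most*
$$r=2\left\lceil\big(K\Delta/(\theta\|G\|)\big)^{2/3}\right\rceil$$
*products. Hence, under Assumptions 1 and 2, (4) with this $r$ gives (2) for its output with probability at least $1-\delta$.*

The elementary proof is in Section B.2. Like [2, Thm. 4.1], these statements concern one iteration. For $T$ iterations with fresh samples, replace $\delta$ by $\delta/T$.

## 5 Lower bounds

Both examples are finite sums of quadratics on a unit sphere. Their component gradients and Hessians have norm at most $K$ on the whole sphere. At the designated iterate, Assumption 1 holds and all component gradients equal $G$, so there is no gradient error. Sampling follows Assumption 2.

### 5.1 Chain problem

**Theorem 5.1** (Error along the tCG step). *Let $0<\sigma\le K$, $0<\Delta\le1$ and $0<\theta<1$. Let $r,b$ be integers with $3\le r\le b/2$, and let*
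$$0<\gamma\le\frac{\sigma\Delta}{43\,r\sqrt b}.$$
*There is a problem on a sphere with $\|G\|=\gamma$ for which the following holds with probability at least $0.99$. The operator $\hat H$ is positive semidefinite, tCG stops at its $r$-th product, and its output satisfies*
$$\langle\eta,(H-\hat H)\eta\rangle\ge\frac1{16000}\Big(\sigma\sqrt{\frac rb}+\frac{Kr}b\Big)\|\eta\|^2.\tag{5}$$

Take $\sigma=K$ and $r=\lfloor b/2\rfloor$. For every $b\ge6$, the right side of (5) then exceeds $K\|\eta\|^2/20000$. So for $\delta_H\le K/20000$ and $\delta\le1/2$, no sample size depending only on $K,\delta_H,\delta$ guarantees (2).

This disproves the Hessian assertion of [2, Thm. 4.1] for the computed step, with any gradient tolerance $\epsilon_g<\gamma$. The step meets their sub-problem assumption: tCG achieves the Cauchy decrease, and the negative-curvature requirement is vacuous because $\hat H\succeq0$. Their bound for a direction fixed before sampling is not affected.

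### 5.2 Diagonal problem

**Theorem 5.2** (Dimension and confidence). *Let $d,r\ge1$, $0<\sigma\le K$, $0<\delta\le1/100$ and $0<\delta_H\le\sigma/15$. There is a problem on the $d$-dimensional sphere such that*
$$b\le\frac{\sigma^2\ell}{900\,\delta_H^2}\quad\Longrightarrow\quad\Pr\big(\|\hat H-H\|_{\mathcal K_r}>\delta_H\big)>\delta.$$

### 5.3 Matching orders

The *sample size* of a guarantee is the least $b_0$ such that, for every $b\ge b_0$, the guarantee holds with probability at least $1-\delta$ on every problem in the class.

**Corollary 5.3** (Sharp sample sizes). *Consider problems satisfying Assumptions 1 and 2.*

1. *In dimension $d$, with $\delta\le1/100$ and $\delta_H\le\sigma^2/(15K)$, the sample size for $\|\hat H-H\|_{\mathcal K_r}\le\delta_H$ is*
$$\Theta\Big(\frac{\sigma^2}{\delta_H^2}\Big[\min\{r,\log(ed)\}+\log\frac1\delta\Big]\Big).$$
2. *In unrestricted dimension, with $r\ge3$, $e^{-r}\le\delta\le1/2$ and $\delta_H\le10^{-5}K$, that sample size is*
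$$\Theta\Big(r\Big[\frac{\sigma^2}{\delta_H^2}+\frac K{\delta_H}\Big]\Big).$$
*The order is the same if (2) is required only for the output of tCG with cap $r$.*
3. *Let $\sigma=K$, and fix $\theta$, $\delta\le1/2$ and $\delta_H/K\le10^{-5}$. In unrestricted dimension, with given $\Delta\le1$ and $\|G\|$, the sample size for (2) along the uncapped tCG step is $\Theta\big((K\Delta/\|G\|)^{2/3}\big)$ as $K\Delta/\|G\|\to\infty$.*

*The constants in parts 1 and 2 are absolute.*

*Proof.* The upper bounds follow from Theorem 4.1 and Proposition 4.3. Theorem 5.2 gives the lower bound in part 1.

For part 2, put $\varepsilon=16000\delta_H$. By (5), the guarantee fails for every integer $b$ with $2r\le b\le r\max\{\sigma^2/\varepsilon^2,K/\varepsilon\}$. The upper endpoint is at least $6r$.

For part 3, take $r=\lfloor b/2\rfloor$ in Theorem 5.1. The guarantee fails whenever $6\le b\le(K\Delta/(22\|G\|))^{2/3}$. ∎

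## 6 Conclusion

A sampled Hessian can be made accurate along a Krylov step with a sample size independent of the dimension. In the ranges above, that size is proportional to the Krylov depth, with no further logarithm. The constants are large, and the chain problem has dimension exponential in the depth, so the results give worst-case orders rather than practical batch sizes. They concern condition (2) and do not give a new bound on the number of outer iterations.

---

# Supplementary material

## A Manifold and problems

### A.1 The sphere

Let $B_1,\dots,B_n$ be symmetric operators on $V$, and let $G\in V$, with $\|B_i\|,\|G\|\le K/3$. On the unit sphere of $\mathbb R\oplus V$, define
$$f_i(y_0,y)=\langle G,y\rangle+\tfrac12\langle y,B_iy\rangle.$$
The Riemannian Hessian is the tangent compression of $0\oplus B_i$, minus $\langle y,G+B_iy\rangle\mathrm{Id}$. Thus the gradient and Hessian have norm at most $K$ everywhere. At $x=(1,0)$ they equal $G$ and $B_i$. It therefore suffices to specify $G$ and the $B_i$.

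### A.2 The two problems

**Chain problem.** Choose an integer $n\ge\max\{50b^2,rK^2/\sigma^2\}$. Let $V$ have an orthonormal basis $e_T$ indexed by the sets $T\subset\{1,\dots,n\}$ with $|T|\le r-1$. Interpret $e_T$ as zero when $|T|=r$. Put $s=\sigma/15$, $a=K/15$, and
$$\beta_j=\frac{\sqrt{j(b-j+1)}}b\quad(1\le j\le r-1),\qquad\beta_0=\beta_r=0.$$
Define symmetric operators by
$$Z_ie_T=s\,e_{T\triangle\{i\}}+a\,\mathbf 1_{i\in T}\,e_T,\qquad De_T=\Big(s\beta_{|T|}+s\beta_{|T|+1}+\frac{a|T|}b\Big)e_T.$$
Set $B_i=D-Z_i$ and $G=-\gamma e_\emptyset$. Then $\|B_i\|\le3s+2a\le K/3$ and $\gamma\le K/3$. The inequality $(A+B)^2\preceq2A^2+2B^2$ gives
$$\frac1n\sum_i(B_i-H)^2\preceq\frac1n\sum_iZ_i^2\preceq\Big(2s^2+\frac{2a^2r}n\Big)\mathrm{Id}\preceq\sigma^2\mathrm{Id}.$$

**Diagonal problem.** Let $V=\mathbb R^d$. Index the components by $y\in\{\pm1\}^d$, and set $B_y=(\sigma/3)\,\mathrm{diag}(y)$. Then $H=0$, and the variance is $\sigma^2/9$. Put $d'=\min\{d,\lfloor e^r\rfloor\}$. Let $G$ have norm $K/3$, with its first $d'$ coordinates equal and the others zero.

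## B Proofs of theorems

### B.1 Proof of Theorem 3.1

Suppose there are $N$ variables. Let $\xi'$ be an independent copy of $\xi$, and set $\omega_i=(\xi_i,\xi_i')$. For $z\in\{\pm1\}^N$, let $z\omega$ be obtained by swapping the two entries of $\omega_i$ whenever $z_i=-1$. This group action preserves the law of $\omega$.

Below, $z$ is uniform and $\bar z=\frac1N\sum_iz_i$. Functions of $z$ carry the $L^2$ norm. For $1\le k\le N$, put
$$D_k=\sum_{j\le k}\binom Nj,\qquad\kappa(z)=D_k^{-1/2}\sum_{|T|\le k}\ \prod_{i\in T}z_i.$$
The function $\kappa$ has degree $k$, is invariant under permutations of the coordinates, and satisfies $\kappa(1,\dots,1)^2=D_k$.

**Lemma B.1** (Decoupling by rank). *Let $P_1(\omega),\dots,P_m(\omega)$ have degree at most $q$. Let $v(\omega)$ be any vector in their span, and let $u(\omega)\in V$ be arbitrary. Then*
$$\big(\mathbb E\langle u(\omega),v(\omega)\rangle\big)^2\le m\,(N/k)^q\ \mathbb E_\omega\mathbb E_z\,\kappa(z)^2\langle u(z\omega),v(\omega)\rangle^2.$$

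*Proof.* Write $v=\sum_lc_lP_l$, where the $c_l$ are arbitrary scalar functions. Fix $\omega$, and define a matrix indexed by $y,x\in\{\pm1\}^N$:
$$M(y,x)=\kappa(xy)\langle u(y\omega),v(x\omega)\rangle=\sum_lc_l(x\omega)\Big[\kappa(xy)\langle u(y\omega),P_l(x\omega)\rangle\Big].$$
For fixed $y$, each bracket is a polynomial in $x$ of degree at most $k+q$. The factors $c_l(x\omega)$ do not depend on $y$. Hence $\mathrm{rank}\,M\le mD_{k+q}$.

Every real square matrix satisfies $(\mathrm{tr}\,M)^2\le\mathrm{rank}(M)\|M\|_F^2$. Dividing by $4^N$ gives
$$D_k\big(\mathbb E_x\langle u(x\omega),v(x\omega)\rangle\big)^2\le mD_{k+q}\,\mathbb E_{x,z}\,\kappa(z)^2\langle u(zx\omega),v(x\omega)\rangle^2.$$
For $k\le j<N$, we have $D_{j+1}/D_j\le1+\frac{N-j}{j+1}\le N/k$. Thus $D_{k+q}/D_k\le(N/k)^q$. Now average over $\omega$, using Jensen's inequality and invariance of the law. ∎

**Lemma B.2.** *If $W:\{\pm1\}^N\to V$ has degree at most $h-1$, then $\|\bar zW\|\le2\sqrt{h/N}\,\|W\|$.*

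*Proof.* Let $F$ have degree at most $h$. Write $F=F_i^0+z_iF_i^1$, where $F_i^0$ and $F_i^1$ do not depend on $z_i$. Parseval's identity gives $\sum_i\|F_i^1\|^2\le h\|F\|^2$ and $\|F_i^0\|\le\|F\|$. Therefore
$$|\langle F,\bar zF\rangle|=\frac2N\Big|\sum_i\langle F_i^0,F_i^1\rangle\Big|\le2\sqrt{h/N}\,\|F\|^2.$$
Multiplication by $\bar z$, compressed to degree at most $h$, is symmetric. So its norm is at most $2\sqrt{h/N}$. Both $W$ and $\bar zW$ have degree at most $h$. ∎

**Lemma B.3.** *Let $A_1,\dots,A_N$ be fixed symmetric operators. Put $Q=\sum_iA_i^2$ and $R(z)=\sum_i(z_i-\bar z)A_i$. If $u,w:\{\pm1\}^N\to V$ have degree at most $p$, then*
$$|\langle\kappa u,\kappa Rw\rangle|\le\sqrt{2p}\,\Big(\|\kappa u\|\,\|Q^{1/2}\kappa w\|+\|\kappa w\|\,\|Q^{1/2}\kappa u\|\Big).$$

*Proof.* Let $w^{ij}$ denote $w$ with coordinates $i,j$ interchanged. We first show that
$$\sum_{i<j}\|\kappa(w-w^{ij})\|^2\le2pN\|\kappa w\|^2.\tag{6}$$
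Put $y_i=(1+z_i)/2$, and restrict to a slice $\sum_iy_i=h$, on which $\kappa$ is constant. There the operator $\mathcal Lw=\sum_{i<j}(w-w^{ij})$ is symmetric, and $\sum_{i<j}\|w-w^{ij}\|^2=2\langle w,\mathcal Lw\rangle$. For a monomial $y^T=\prod_{i\in T}y_i$ with $|T|=t$,
$$\mathcal Ly^T=t(N-t+1)\,y^T-(h-t+1)\sum_{i\in T}y^{T\setminus\{i\}}.$$
So $\mathcal L$ preserves the restrictions of polynomials of degree at most $p$. Its eigenvalues on that space are among the numbers $t(N-t+1)\le pN$ with $0\le t\le p$. Summing over slices proves (6).

Next put $A_{ij}=A_i-A_j$. Then
$$R(z)=\frac1N\sum_{i<j}(z_i-z_j)A_{ij},\qquad\sum_{i<j}A_{ij}^2=NQ-\Big(\sum_iA_i\Big)^2\preceq NQ.\tag{7}$$
Interchanging $z_i$ and $z_j$ gives
$$\mathbb E\,\kappa^2(z_i-z_j)\langle u,A_{ij}w\rangle=\tfrac12\mathbb E\,\kappa^2(z_i-z_j)\big[\langle u-u^{ij},A_{ij}w\rangle+\langle A_{ij}u^{ij},w-w^{ij}\rangle\big].$$
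The absolute value is at most
$$\|\kappa(u-u^{ij})\|\,\|\kappa A_{ij}w\|+\|\kappa A_{ij}u\|\,\|\kappa(w-w^{ij})\|.$$
Sum over $i<j$, divide by $N$, and apply Cauchy–Schwarz with (6) and (7). ∎

*Proof of Theorem 3.1.* We may assume $L>0$. Write $\phi(q)=\nu\sqrt q+Lq$.

Fix $b\ge1$. Let $\Lambda$ be the least constant in $[1,\infty)$ for which (3) holds in **every** instance with at most $b$ summands that are not identically zero. The space, the variables, their number, and the parameters $\nu,L,q$ are all unrestricted. The constant $b$ is admissible, because the sum has norm at most $bL$. The infimum is admissible because the event in (3) is a strict inequality. We will bound $\Lambda$ independently of $b$.

Take such an instance, with $E=\mathrm{span}\{P_1,\dots,P_m\}$ and $m\le e^q$. Set
$$p=9q,\qquad q'=10q,\qquad t=(0.156\Lambda+156\sqrt\Lambda)\,\phi(q).$$
Choose $k$ at least as large as $p$ and the number of variables. Add constant variables with zero summands until there are $N=10^6k$ variables. With $X=\sum_iX_i(\xi_i)$, suppose for a contradiction that
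$$\Pr(\|X\|_E>t+2\nu)>e^{-q}.\tag{8}$$

*Step 1: symmetrization.* Put
$$A_i=X_i(\xi_i)-X_i(\xi_i'),\qquad Y(\omega)=\sum_iA_i,\qquad Q(\omega)=\sum_iA_i^2.$$
For a unit vector $v$ determined by $\xi$, we have $\mathbb E_{\xi'}\|\sum_iX_i(\xi'_i)v\|^2\le\nu^2$. This norm is therefore at most $2\nu$ with conditional probability at least $3/4$. Taking $v$ to attain $\|X\|_E$, we get from (8) that
$$\Pr(\|Y\|_E>t)>\tfrac34e^{-q}.\tag{9}$$
With $R$ as in Lemma B.3, we also have
$$Y(z\omega)=\sum_iz_iA_i=\bar z\,Y(\omega)+R(z).\tag{10}$$

*Step 2: a larger random subspace.* Let $V'=L^2(\{\pm1\}^N;V)$. Let $E'(\omega)\subset V'$ be spanned by the functions
$$z\mapsto\kappa(z)Y(z\omega)^jP_l(\xi),\qquad z\mapsto\kappa(z)R(z)Y(z\omega)^jP_l(\xi),$$
for $0\le j<p$ and $1\le l\le m$. These are $2mp\le e^{q'}$ maps of degree at most $q'$ in the independent variables $\omega_i$. Thus $E'$ has order $q'$. Operators on $V$ act pointwise on $V'$ with unchanged norms.

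The $A_i$ are centered, with $\|A_i\|\le2L$ and $\sum_i\mathbb EA_i^2\preceq2\nu^2\mathrm{Id}$. By the definition of $\Lambda$, except with probability $e^{-q'}$,
$$\|Y(\omega)\|_{E'}\le2\Lambda\phi(q').\tag{11}$$

The centered operators $A_i^2-\mathbb EA_i^2$ have norm at most $4L^2$. Their total variance is at most $\|\sum_i\mathbb EA_i^4\|\le8L^2\nu^2$. Using the definition of $\Lambda$ again, except with probability $e^{-q'}$, every $W\in E'$ satisfies
$$\langle W,QW\rangle\le\big[2\nu^2+\Lambda(3L\nu\sqrt{q'}+4L^2q')\big]\|W\|^2\le4\Lambda(\nu+L\sqrt{q'})^2\|W\|^2.\tag{12}$$
Both applications involve at most $b$ nonzero summands.

Let $\Omega$ be the event that $\|Y\|_E>t$ and that (11) and (12) hold. By (9),
$$\Pr(\Omega)\ge\tfrac34e^{-q}-2e^{-10q}\ge e^{-2q}.$$
On $\Omega$, choose a unit vector $v(\omega)\in E$ with $\|Yv\|>t$. Outside $\Omega$, set $v=0$.

*Step 3: growth after swapping.* Fix $\omega\in\Omega$, and define
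$$W_j(z)=\kappa(z)Y(z\omega)^jv(\omega),\qquad U_j(z)=R(z)W_j(z).$$
Then $\|W_0\|=1$, and $W_j,U_j\in E'(\omega)$ for $j<p$. By (10),
$$W_{j+1}=\bar z\,Y(\omega)W_j+U_j.$$

The function $Y(\omega)W_j$ has degree at most $k+p-1<2k$ in $z$. Lemma B.2 and (11) give
$$\|\bar z\,Y(\omega)W_j\|\le2\sqrt{2\cdot10^{-6}}\cdot2\Lambda\phi(q')\|W_j\|\le0.006\,\Lambda\phi(q')\|W_j\|.$$

Apply Lemma B.3 with $w=Y(z\omega)^jv$ and $u=Rw$, both of degree at most $p$ in $z$. Using (12) for $W_j$ and for $U_j$ gives
$$\|U_j\|^2\le4\sqrt{2p\Lambda}\,(\nu+L\sqrt{q'})\,\|U_j\|\|W_j\|.$$
Hence $\|U_j\|\le6\sqrt\Lambda\,\phi(q')\|W_j\|$. Since $\phi(q')\le10\phi(q)$, the two estimates give
$$\|W_p\|\le\big[(0.06\Lambda+60\sqrt\Lambda)\phi(q)\big]^p=(t/2.6)^p.\tag{13}$$

*Step 4: decoupling.* On $\Omega$, put $u=Y^{2p}v/\|Y^pv\|$, and put $u=0$ elsewhere. Jensen's inequality for the spectral measure of $Y$ shows that, on $\Omega$,
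$$\langle u,v\rangle=\|Y^pv\|\ge\|Yv\|^p>t^p.$$
Moreover, $u(z\omega)$ is $Y(z\omega)^p$ applied to a vector of norm at most one. Therefore
$$|\langle u(z\omega),v(\omega)\rangle|\le\|Y(z\omega)^pv(\omega)\|.$$
Lemma B.1 and (13) now give
$$\Pr(\Omega)^2\,t^{2p}\le e^q\,10^{6q}\,\Pr(\Omega)\,(t/2.6)^{2p}.$$
Since $\Pr(\Omega)\ge e^{-2q}$ and $p=9q$, this implies $2.6^{18}\le10^6e^3$. That is false: the logarithm of the left side exceeds $17.1$, and that of the right side is below $16.9$. So (8) is impossible.

*Step 5: the constant.* Since $2\nu\le2\phi(q)$, we have shown that $0.156\Lambda+156\sqrt\Lambda+2$ is admissible. Minimality and $\Lambda\ge1$ give
$$\Lambda\le0.156\Lambda+158\sqrt\Lambda.$$
Thus $\sqrt\Lambda<200$, for every $b$. ∎

### B.2 Proof of Proposition 4.3

Suppose that more than $2h$ products are used, where $h\ge1$. Then $\|\eta_{2h}\|<\Delta$, and $\|g_j\|>\theta\|G\|$ for $j<2h$.

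The residuals of conjugate gradients are orthogonal, and the directions are $\hat H$-conjugate [3]. All curvatures met so far are positive, so $\langle p_j,\hat Hp_j\rangle\le\langle g_j,\hat Hg_j\rangle$. Hence $\alpha_j\ge1/K$. The recursion also gives
$$p_j=\|g_j\|^2\sum_{l\le j}\frac{g_l}{\|g_l\|^2}.$$
Put $T_l=\sum_{j=l}^{2h-1}\|g_j\|^2$. Expanding $\eta_{2h}=\sum_{j<2h}\alpha_jp_j$ in the residuals gives
$$K^2\|\eta_{2h}\|^2\ge\sum_{l<h}\frac{T_l^2}{\|g_l\|^2}.$$
On the other hand,
$$\sum_{l<h}\frac{\|g_l\|^2}{T_l^2}\le\sum_{l<h}\Big(\frac1{T_{l+1}}-\frac1{T_l}\Big)\le\frac1{T_h}.$$
By Cauchy–Schwarz, $K^2\Delta^2>h^2T_h\ge h^3\theta^2\|G\|^2$. This fails for $h=\lceil(K\Delta/(\theta\|G\|))^{2/3}\rceil$. ∎

### B.3 Proof of Theorem 5.1

Use the chain problem. With probability at least $1-b^2/(2n)\ge0.99$, the sampled indices are distinct. Let $S$ be their set, and define
$$Z_S=\frac1b\sum_{i\in S}Z_i,\qquad\psi_j=\binom bj^{-1/2}\sum_{T\subset S,\ |T|=j}e_T\quad(0\le j\le r-1).$$
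The $\psi_j$ are orthonormal. Set $\psi_{-1}=\psi_r=0$. Counting subsets gives
$$Z_S\psi_j=s\beta_j\psi_{j-1}+\frac{aj}b\psi_j+s\beta_{j+1}\psi_{j+1}.\tag{14}$$
Since $\hat H=D-Z_S$,
$$\hat H\psi_j=s\beta_j(\psi_j-\psi_{j-1})+s\beta_{j+1}(\psi_j-\psi_{j+1}).\tag{15}$$
For $0\le j\le r-1$, the numbers $\beta_j$ increase and satisfy $j/(2b)\le\beta_j^2\le j/b$.

*The model is convex.* Let $y$ have the positive coordinates $y_T=\binom b{|T\cap S|}^{-1/2}$. With $m=|T|$ and $j=|T\cap S|$,
$$\frac{(\hat Hy)_T}{y_T}=s\big(\beta_m+\beta_{m+1}-\beta_j-\mathbf 1_{m<r-1}\beta_{j+1}\big)+\frac{a(m-j)}b\ge0.$$
The off-diagonal entries of $\hat H$ are nonpositive. Thus $\mathrm{diag}(y)\hat H\,\mathrm{diag}(y)$ is symmetric and diagonally dominant with nonnegative diagonal. It follows that $\hat H\succeq0$.

*The run of tCG.* Induction using (15) shows that, until the algorithm stops,
$$g_j=\gamma\psi_j,\qquad p_j=\gamma(\psi_0+\dots+\psi_j),\qquad\hat Hp_j=s\gamma\beta_{j+1}(\psi_j-\psi_{j+1}),$$
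with $\alpha_j=1/(s\beta_{j+1})$ for $j\le r-2$. The residual norm stays equal to $\gamma$, so the residual test never stops the run.

The coordinates of $\eta_j$ in the vectors $\psi_l$ are nonnegative and nondecreasing in $j$, and
$$\eta_{r-1}=\frac\gamma s\sum_{l=0}^{r-1}w_l\psi_l,\qquad w_l=\sum_{j=l+1}^{r-1}\frac1{\beta_j}\le2\sqrt{2b(r-1)}.$$
Hence $\|\eta_{r-1}\|\le30\sqrt2\,\gamma r\sqrt b/\sigma<\Delta$, and the boundary is not reached earlier. At the $r$-th product, $\hat Hp_{r-1}=0$. The algorithm therefore returns
$$\eta=\sum_lc_l\psi_l,\qquad c_l=\gamma(\tau+w_l/s),\qquad\tau>0.$$

*The error.* Put $h=\lfloor(r-1)/2\rfloor$, so that $h\ge r/4$. For $l\le h$,
$$w_l\ge\tfrac12\sqrt{b(r-1)}\ge w_0/\sqrt{32}.$$
Since the $c_l$ are positive and decreasing, $c_l^2\ge c_0^2/32\ge\|\eta\|^2/(32r)$ for $l\le h$. By (14),
$$\begin{aligned}\langle\eta,Z_S\eta\rangle&\ge\frac{\|\eta\|^2}{32r}\sum_{l=1}^h\Big(2s\beta_l+\frac{al}b\Big)\\&\ge\frac{\|\eta\|^2}{32r}\Big(\frac{s\,r^{3/2}}{6\sqrt{2b}}+\frac{ar^2}{32b}\Big)\\&\ge\frac{\|\eta\|^2}{15360}\Big(\sigma\sqrt{\frac rb}+\frac{Kr}b\Big).\end{aligned}$$
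The vector $\eta$ is supported on subsets of $S$, so $\langle\eta,Z_i\eta\rangle=0$ for $i\notin S$. Consequently,
$$\langle\eta,(H-\hat H)\eta\rangle=(1-b/n)\langle\eta,Z_S\eta\rangle.$$
Since $1-b/n\ge0.99$, this proves (5). ∎

The same proof applies, with probability one, to sampling without replacement.

### B.4 Proof of Theorem 5.2

Let $\zeta$ be the mean of $b$ independent uniform signs. We first show that
$$\Pr(|\zeta|>u)\ge\tfrac1{12}e^{-9bu^2}\qquad(0<u\le1/3).\tag{16}$$
If $bu^2<1/2$, this follows from the Paley–Zygmund inequality, since $\mathbb E\zeta^2=1/b$ and $\mathbb E\zeta^4\le3/b^2$.

Otherwise, give the signs mean $3u$. Under this product law, Chebyshev's inequality gives $\zeta>u$ with probability at least $1/2$. Its density with respect to the uniform law has second moment $(1+9u^2)^b$. Cauchy–Schwarz then gives $\Pr(\zeta>u)\ge\frac14e^{-9bu^2}$ under the uniform law. This proves (16).

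In the diagonal problem, $H=0$ and $\hat H=(\sigma/3)\,\mathrm{diag}(\zeta_1,\dots,\zeta_d)$, where the $\zeta_l$ are independent copies of $\zeta$. Let $\zeta_*=\max_{l\le d'}|\zeta_l|$. If $\zeta_*>0$, one of the ratios $\|\hat H^{j+1}G\|/\|\hat H^jG\|$ with $0\le j<r$ is at least their geometric mean. Since $d'\le e^r$,
$$\|\hat H\|_{\mathcal K_r}\ge\Big(\frac{\|\hat H^rG\|}{\|G\|}\Big)^{1/r}\ge\frac\sigma3(d')^{-1/(2r)}\zeta_*\ge\frac\sigma5\zeta_*.$$

Take $u=5\delta_H/\sigma\le1/3$. We have $\log d'\ge\min\{r,\log(ed)\}-1$ and $\ell\ge1+\log100$. The hypothesis on $b$ therefore gives
$$9bu^2\le\ell/4\le\ell-1-\log24\le\log\frac{d'}{24\delta}.$$
By (16) and independence, $\Pr(\zeta_*>u)\ge1-e^{-2\delta}>\delta$. On this event, $\|\hat H-H\|_{\mathcal K_r}>\delta_H$. ∎
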